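# A BFGS-Type Algorithm with Linear Convergence on Coercive Analytic Convex Functions and on Classes of Nonsmooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the BFGS-type update whose last term carries a scalar weight, and choose the weight so that the determinant doubles at every iteration. The objective is convex with bounded level sets, and the steps are arbitrary Wolfe steps. With full memory, the algorithm converges R-linearly whenever the objective is real analytic, however singular its Hessian is. On $C^p$ objectives, $p\ge2$, the error is $O(k^{-(p-1)})$. On polynomials of degree $q$ in $n$ variables, relative accuracy $\varepsilon$ takes $O(nq^2\ln(1/\varepsilon)+n\ln(1+\chi))$ iterations, where $\chi$ measures the initial scaling. For every norm the same bound holds with $q=1$. For strongly convex nonsmooth functions with a nondegenerate composite structure, convergence is locally R-linear. We also prove an oracle lower bound for the class covered by our main estimate, and a dimension-free rate for a restarted limited memory version on uniformly convex problems in that class. All upper bounds count iterations, not line search trials.

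**Keywords** unconstrained optimization, BFGS-type update, Wolfe line search, singular Hessian, nonsmooth optimization, limited memory

**2020 Mathematics Subject Classification** 90C53, 90C25, 65K05

## 0 Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f:R^n\to R$ is convex. A quasi-Newton method searches from $x_k$ along $d_k=-B_k^{-1}g_k$, where $g_k$ is the gradient at $x_k$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The BFGS-type update with weight $t_k>0$ is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+t_k\frac{y_ky_k^T}{s_k^Ty_k}. \tag{2}$$

Extending a method of Yuan [2], Qian, Shi, Liu and Shi [1] took $t_k=\gamma\mu_k+(1-\gamma)\nu_k$ with $0\le\gamma\le1$ and

$$\mu_k=\frac{2[f(x_k)-f(x_{k+1})+g_{k+1}^Ts_k]}{s_k^Ty_k},\qquad \nu_k=\frac{2[f(x_{k+1})-f(x_k)-g_k^Ts_k]}{s_k^Ty_k}. \tag{3}$$

They proved R-linear convergence of the limited memory version when $M_1I\preceq\nabla^2f\preceq M_2I$ on the level set, with $M_1>0$. Their experiments showed little dependence on $\gamma$, and they suggested that another weight might do better. This raises the question of whether the scalar $t_k$ can give a qualitatively stronger guarantee.

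Two gaps in quasi-Newton theory make the question concrete. The first concerns degenerate minimizers. Powell [3] proved convergence of BFGS on smooth convex functions, but the general linear rates require strong convexity [4,5]. Without it, Ding, Jin, Yang and Zhou [6] obtained sublinear bounds. Linear rates are known for special objectives, such as powers of a Euclidean residual norm [7].

The second gap concerns nonsmooth functions. Lewis and Overton [8] observed that BFGS typically converges linearly on them, and proved this for particular examples. Guo and Lewis [9] proved convergence for a class with isolated nonsmooth minimizers. A recent preprint [10] shows that the linear convergence can be arbitrarily slow. Linear rates on broad nonsmooth classes are known for other kinds of methods, including survey descent [11], bundle-level methods [12] and cutting-plane methods [13].

We address both gaps with the weight

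$$t_k=2\,\frac{s_k^TB_ks_k}{s_k^Ty_k}. \tag{4}$$

For bounded level sets and arbitrary Wolfe steps, we prove the following.

- With full memory, convergence is globally R-linear on analytic convex functions, and faster than any power of $1/k$ on $C^\infty$ convex functions. For polynomials, the coefficients enter the iteration bound only through a logarithm (Theorem 2.6).
- With full memory, convergence is globally R-linear on every norm (Theorem 3.1). It is locally R-linear on a composite class that includes finite maxima of strongly convex $C^2$ functions with affinely independent active gradients (Theorem 3.2).
- On the class defined by Assumption 2.2 with $K=1$, every deterministic first-order method needs order $n\ln(1/\varepsilon)$ oracle calls in the worst case. This is the order of our iteration bound (Theorem 3.3).
- Under the Hessian bounds of [1] and Assumption 2.2 with constant $K$, restarting every $m$ steps gives $O((Km+M_2/(mM_1))\ln(1/\varepsilon))$ iterations (Theorem 2.7).

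To our knowledge, no line search method of the form (2) was known to converge linearly on all coercive analytic convex functions, on all norms, or locally on this composite class.

Several ingredients have predecessors. Up to normalization, (4) is the self-scaling rule of Oren and Luenberger [14], analysed by Nocedal and Yuan [15], with its scaling factor halved. Comparing trace and determinant is Powell's technique [3]. Changing the determinant at a fixed rate is the idea behind Shor's space dilation [16]. Euler's identity for homogeneous objectives was used by Jacobson and Oksman [17].

## 1 Algorithms

Put

$$w_k=\frac1{g_k^TB_k^{-1}g_k},\qquad \pi_k=\frac{-g_k^Td_k}{d_k^Ty_k},\qquad \hat y_k=\pi_ky_k .$$

Since $B_kd_k=-g_k$, the update (2) with weight (4) becomes

$$B_{k+1}=B_k-w_kg_kg_k^T+2w_k\hat y_k\hat y_k^T. \tag{5}$$

The step length does not appear in (5). We may therefore allow subgradients and steps of length zero.

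**Algorithm 1.1** (Determinant-doubling BFGS-type algorithm)

**Step 1** Choose $0<c_1<c_2<1$, a memory $m\in\{1,2,\dots,\infty\}$, a point $x_0$ and $g_0\in\partial f(x_0)$. Set $B_0=I$ and $k=0$.

**Step 2** If $g_k=0$, stop. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 3** Find any $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_{k+1})$, where $x_{k+1}=x_k+\alpha_kd_k$, such that

$$f(x_{k+1})\le f(x_k)+c_1\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge c_2g_k^Td_k. \tag{6}$$

**Step 4** If $m$ is finite and divides $k+1$, set $B_{k+1}=I$. Otherwise use (5). Increase $k$ by one and return to Step 2.

**Remarks** (1) Step 3 is feasible whenever $f$ is bounded below. Take the least $\alpha\ge0$ at which the right derivative of $f(x_k+\alpha d_k)$ is at least $c_2g_k^Td_k$, and a subgradient attaining that derivative. If $f$ is differentiable, then (6) are the usual Wolfe conditions and force $\alpha_k>0$.

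(2) For $H_k=B_k^{-1}$, the update is

$$H_{k+1}=\Big(I-\frac{d_ky_k^T}{d_k^Ty_k}\Big)H_k\Big(I-\frac{y_kd_k^T}{d_k^Ty_k}\Big)+\frac{w_k}2d_kd_k^T .$$

Apart from the line search, an iteration costs $O(n^2)$ operations, or $O(mn)$ in limited memory form. Any other positive definite $B_0$ reduces to $I$ by a linear change of variables.

(3) Multiplying $B_k$ by a positive number multiplies the matrix (5) by the same number. Whenever the weight of [1] is defined and positive, one may thus normalize $B_{k+1}$ so that $s_k^TB_{k+1}s_k=(\gamma\mu_k+(1-\gamma)\nu_k)s_k^Ty_k$. The admissible iterates do not change. The results below come from the weight of new pairs relative to old ones.

## 2 Convergence analysis

Throughout, $f$ is convex and $D=\{x:f(x)\le f(x_0)\}$ is bounded. Fix a minimizer $x^*$ and put $\Delta(x)=f(x)-f(x^*)$. Let $\Gamma$ be the largest Euclidean norm of a subgradient on $D$. We write

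$$\Delta_k=\Delta(x_k),\qquad \delta_k=1-\frac{\Delta_{k+1}}{\Delta_k},\qquad \sigma_k=-g_k^Ts_k,\qquad W_k=\sum_{j<k}w_j,$$

$$c=c_1(1-c_2),\qquad \beta=\frac{1-c_2}4,\qquad \chi=\frac{\Gamma\|x_0-x^*\|}{\sqrt n\,\Delta_0}.$$

Only indices with $\Delta_k>0$ need consideration. Except in Theorem 2.7, we take $m=\infty$. Conditions (6) give

$$0<\pi_k\le\frac1{1-c_2},\qquad \pi_ks_k^Ty_k=\sigma_k\le\frac{\delta_k\Delta_k}{c_1}. \tag{7}$$

**Lemma 2.1** The matrices $B_k$ are positive definite and $\det B_k=2^k$. For every $v\in R^n$ and $u=v+s_k$,

$$u^TB_{k+1}u=v^TB_kv-w_k(g_k^Tv)^2+2w_k(\hat y_k^Tu)^2,\qquad w_k(g_k^Tv)^2\le v^TB_kv. \tag{8}$$

Moreover,

$$B_k\preceq I+2\sum_{j<k}w_j\hat y_j\hat y_j^T,\qquad 2^{k/n}\le1+\frac{8\Gamma^2W_k}{n(1-c_2)^2}. \tag{9}$$

**Proof** Suppose $B_k$ is positive definite. By the Cauchy–Schwarz inequality, $N=B_k-w_kg_kg_k^T$ is positive semidefinite. Its kernel is spanned by $d_k$, so $u^TNu=v^TNv$. This proves (8).

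The adjugate of $N$ is a positive multiple of $d_kd_k^T$. Hence $\det(N+bb^T)$ is a fixed positive multiple of $(b^Td_k)^2$. Since $\hat y_k^Td_k=-g_k^Td_k$, we get $\det B_{k+1}=2\det B_k$, and $B_{k+1}$ is positive definite.

The first part of (9) follows from (5). The second follows from $(\det B_k)^{1/n}\le\operatorname{tr}(B_k)/n$ and $\|\hat y_j\|\le2\Gamma/(1-c_2)$. ∎

Thus $W_k$ grows exponentially. We will bound $W_k$ from above in terms of $\Delta_k$, using a condition which says that $g^T(x-x^*)$ does not jump along a step of small effect.

**Assumption 2.2** There is a nonincreasing function $K:(0,\Delta_0]\to[1,\infty)$ with the following property. Let $x,x'\in D$ satisfy $\Delta(x)>0$ and $f(x')\le f(x)$, and let $g\in\partial f(x)$, $g'\in\partial f(x')$. With

$$s=x'-x,\qquad y=g'-g,\qquad a=g^T(x-x^*),\qquad a'=g'^T(x'-x^*),$$

one has

$$|a'-a|\le\beta a+K(\Delta(x))\,\big(s^Ty+|g^Ts|\big). \tag{10}$$

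The algorithm does not use $K$. Note that convexity gives $a\ge\Delta(x)$.

**Theorem 2.3** Let Assumption 2.2 hold. If $\Delta_k\ge\varepsilon\Delta_0$ with $\varepsilon>0$, then

$$k\le n\log_2\Big(1+\frac{11\chi^2}{(1-c_2)^2\varepsilon^2}\Big)+\frac{9n}c\int_{\varepsilon\Delta_0}^{\Delta_0}\frac{K(u)}u\,du. \tag{11}$$

In particular, if $K$ is constant, then $\Delta_k\to0$ R-linearly, and relative accuracy $\varepsilon\le1/2$ is reached within

$$Cn\big(K\ln(1/\varepsilon)+\ln(1+\chi)\big) \tag{12}$$

iterations, where $C$ depends only on $c_1$ and $c_2$.

**Proof** Put $z_j=x_j-x^*$, $a_j=g_j^Tz_j$, $E_j=z_j^TB_jz_j$ and $K_j=K(\Delta_j)$. We have

$$y_j^Tz_{j+1}=a_{j+1}-a_j+\sigma_j .$$

By (10), (7) and $a_j\ge\Delta_j$,

$$|\hat y_j^Tz_{j+1}|\le\frac{a_j}4+\frac{3K_j\sigma_j}{1-c_2}\le\Big(\frac14+\frac{\xi_j}2\Big)a_j,\qquad \xi_j:=\frac{6K_j\delta_j}c .$$

Therefore $2(\hat y_j^Tz_{j+1})^2\le(\frac14+\xi_j^2)a_j^2$. Applying (8) with $v=z_j$ gives

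$$E_{j+1}+\tfrac34w_ja_j^2\le E_j+\xi_j^2w_ja_j^2\le(1+\xi_j^2)E_j. \tag{13}$$

Let $S_j=E_j+\frac34\sum_{i<j}w_ia_i^2$. Since $1+\xi^2\le e^\xi$ for $\xi\ge0$, we obtain $S_{j+1}\le e^{\xi_j}S_j$. The function $K(u)/u$ is nonincreasing, so

$$\sum_{j<k}\xi_j\le\Lambda:=\frac6c\int_{\varepsilon\Delta_0}^{\Delta_0}\frac{K(u)}u\,du .$$

As $a_j\ge\varepsilon\Delta_0$ for $j<k$, it follows that

$$\tfrac34\varepsilon^2\Delta_0^2W_k\le S_k\le e^\Lambda\|x_0-x^*\|^2 .$$

Substitution into (9) yields

$$2^{k/n}\le\Big(1+\frac{32\chi^2}{3(1-c_2)^2\varepsilon^2}\Big)e^\Lambda .$$

Taking logarithms proves (11), and (12) follows. ∎

We next give two ways of verifying Assumption 2.2. The first requires only that the quantities (3) stay away from zero for all pairs of points. Equivalently, the Bregman distance of $f$ has a positive symmetry coefficient in the sense of [18].

**Lemma 2.4** Let $f$ be differentiable. Suppose that for some $\theta\in(0,1/2]$,

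$$f(x')-f(x)-\nabla f(x)^T(x'-x)\ge\theta\,(\nabla f(x')-\nabla f(x))^T(x'-x)\quad\text{for all }x,x'\in R^n. \tag{14}$$

Then Assumption 2.2 holds with a constant $K$ depending only on $\theta$ and $c_2$.

**Proof** Put $v=x^*-x$ and $h(t)=f(x+tv)-f(x)-tg^Tv$. Then $h$ is convex, $h(0)=h'(0)=0$ and $h(1)\le a$. By (14),

$$h(t')-h(t)-h'(t)(t'-t)\ge\theta\,(h'(t')-h'(t))(t'-t).$$

We use this inequality three times.

First, $(t,t')=(0,1)$ gives $h'(1)\le a/\theta$.

Second, take $(t,t')=(1,-\theta/2)$ and put $N=h'(1)-h'(-\theta/2)$. Then

$$\theta N\le\int_{-\theta/2}^1(h'(1)-h'(t))\,dt\le\frac\theta2N+h'(1).$$

Hence $h(-\theta/2)\le\theta N/2\le a/\theta$. Also $h(\theta/2)\le a$.

Third, $t'=0$ gives $h(t)\le(1-\theta)th'(t)$, and so $(1+\theta)h(t)\le th'(t)$. Thus $h(t)/|t|^{1+\theta}$ is nondecreasing in $|t|$ on each side of zero. Consequently

$$h(\pm\tau\theta/2)\le\tau^{1+\theta}a/\theta\qquad(0<\tau\le1).$$

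By convexity, $f(x+tv)\ge f(x)+g^Ts+g'^T(tv-s)$, that is, $t\,y^Tv\le h(t)+s^Ty$. Choosing $t=\pm\tau\theta/2$ with $\tau=(\beta\theta^2/2)^{1/\theta}$, we find

$$|y^Tv|\le\beta a+\frac2{\tau\theta}s^Ty .$$

Finally, $a'-a=g'^Ts-y^Tv$ and $|g'^Ts|\le s^Ty+|g^Ts|$. So (10) holds with $K=1+2/(\tau\theta)$. ∎

The second criterion involves only the behaviour of $f$ along rays from $x^*$. For differentiable $f$, write $a(x)=\nabla f(x)^T(x-x^*)$.

**Lemma 2.5** Let $f\in C^2$, and let $\kappa,\eta\ge0$ satisfy

$$(x-x^*)^T\nabla^2f(x)(x-x^*)\le\kappa\,(a(x)+\eta)\qquad(x\in D). \tag{15}$$

Then (10) holds with $K=2+2\kappa/\beta$ for all pairs with $\Delta(x)\ge\eta$.

**Proof** Put $x_t=x+ts$, $b=s^Ty+|g^Ts|$ and $\omega=\max_{0\le t\le1}|a(x_t)-a|$. The segment lies in $D$, and

$$\frac d{dt}a(x_t)=\nabla f(x_t)^Ts+s^T\nabla^2f(x_t)(x_t-x^*).$$

The first term has absolute value at most $b$. For the second, use the Cauchy–Schwarz inequality, (15), the bound $a(x_t)+\eta\le2a+\omega$, and $\int_0^1s^T\nabla^2f(x_t)s\,dt=s^Ty\le b$. This gives

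$$\omega\le b+\sqrt{\kappa b(2a+\omega)}\le b+\frac\beta4(2a+\omega)+\frac{\kappa b}\beta .$$

Since $1-\beta/4\ge1/2$, we conclude that $\omega\le\beta a+(2+2\kappa/\beta)b$. ∎

We need two classical facts. *Markov's inequality* [19] states that a polynomial $P$ of degree at most $j$ satisfies $\max|P'|\le2j^2\ell^{-1}\max|P|$ on an interval of length $\ell$. The *Łojasiewicz inequality* [20] states that if a real analytic function $\phi$ on $R^n$ vanishes only at $x^*$, then on any compact set $|\phi(x)|\ge c_0\|x-x^*\|^p$ for some $c_0>0$ and some integer $p\ge2$.

**Theorem 2.6** Let $f$ be convex, $D$ bounded and $m=\infty$.

(1) If $f$ is real analytic, then its minimizer is unique, and both $\Delta_k$ and $\|x_k-x^*\|$ tend to zero R-linearly.

(2) If $f$ is a polynomial of degree $q$, then (12) holds with $K=2+4q^2/\beta$.

(3) If $f\in C^p$ for an integer $p\ge2$, then $\Delta_k=O(k^{-(p-1)})$. The constant may depend on $f$, $x_0$, $n$, $p$, $c_1$ and $c_2$.

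(4) If $f$ is differentiable and satisfies (14), then (12) holds with $K$ depending only on $\theta$ and $c_2$.

**Proof** Let $f\in C^p$, and let $M$ bound the norm of its $p$th derivative on $D$. For $x\in D$, put $z=x-x^*$ and $h(t)=z^T\nabla f(x^*+tz)$. On $[0,1]$ we have $0\le h\le a(x)$ and $|h^{(p-1)}|\le M\|z\|^p$. We claim that, for $0<\ell\le1$,

$$z^T\nabla^2f(x)z=h'(1)\le\frac{2(p-1)^2}\ell\big(a(x)+M\|z\|^p\ell^{p-1}\big). \tag{16}$$

This is immediate for $p=2$. For $p\ge3$, let $P$ be the Taylor polynomial of $h$ at $1$ of degree $p-2$. Then $P'(1)=h'(1)$, and $|P|\le a(x)+M\|z\|^p\ell^{p-1}$ on $[1-\ell,1]$. Markov's inequality gives (16).

(1) If there were two minimizers, $f$ would be constant on the segment joining them. By analyticity it would be constant on the whole line, contradicting the boundedness of $D$. The Łojasiewicz inequality now gives $c_0\|z\|^p\le\Delta(x)\le a(x)$ on $D$. By (16) with $\ell=1$, condition (15) holds with $\eta=0$ and $\kappa=2(p-1)^2(1+M/c_0)$. Lemma 2.5 and Theorem 2.3 give the claim for $\Delta_k$. The growth inequality transfers it to the iterates.

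(2) Take $p=q+1$, $M=0$ and $\ell=1$. Then (15) holds with $\eta=0$ and $\kappa=2q^2$.

(3) Put $\bar M=\max\{\Delta_0,M(\operatorname{diam}D)^p\}$. For $0<u\le\Delta_0$, choose $\ell=(u/\bar M)^{1/(p-1)}$. Then (15) holds with $\eta=u$ and $\kappa=2(p-1)^2/\ell$. Thus Assumption 2.2 holds with

$$K(u)=2+4(p-1)^2\beta^{-1}(\bar M/u)^{1/(p-1)} .$$

Taking $\varepsilon=\Delta_k/\Delta_0$ in (11) gives $k=O(\Delta_k^{-1/(p-1)})$.

(4) Combine Lemma 2.4 with Theorem 2.3. ∎

For limited memory, the same inequalities give a rate that does not involve $n$.

**Theorem 2.7** Let $m$ be finite and let Assumption 2.2 hold with constant $K$. Suppose $f\in C^2$ and $M_1I\preceq\nabla^2f\preceq M_2I$ on $D$, with $M_1>0$. Then

$$\Delta_{(j+1)m}\le\Big(1-c\min\Big\{\frac1{24K},\ \frac{m^2M_1}{67M_2}\Big\}\Big)\Delta_{jm}\qquad(j\ge0).$$

**Proof** It suffices to treat the first cycle. Let $B_m$ denote the matrix given by (5) before it is reset, and put $d=\Delta_0-\Delta_m$. We may assume $d\le c\Delta_0/(24K)$.

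Then $\Delta_j\ge\Delta_0/2$ and $\xi_j\le1/2$ throughout the cycle. The first inequality in (13) gives $E_{j+1}+\frac12w_ja_j^2\le E_j$. Since $E_0\le2\Delta_0/M_1$, summation yields

$$W_m\le\frac{16}{M_1\Delta_0}.$$

From $\|y_j\|^2\le M_2s_j^Ty_j$ and (7), we get $\|\hat y_j\|^2\le M_2(\Delta_j-\Delta_{j+1})/c$. Now use (9), the identity $\det(I+UU^T)=\det(I+U^TU)$, Hadamard's inequality and $\ln(1+u)\le\sqrt u$:

$$m\ln2\le\sum_{j<m}\ln\big(1+2w_j\|\hat y_j\|^2\big)\le\Big(2W_m\sum_{j<m}\|\hat y_j\|^2\Big)^{1/2}\le\Big(\frac{32M_2d}{cM_1\Delta_0}\Big)^{1/2}.$$

The result follows because $32/(\ln2)^2<67$. ∎

Consider polynomials of a fixed degree that satisfy these Hessian bounds. Their constant $K$ is independent of $M_2/M_1$, so the choice $m=\lceil\sqrt{M_2/M_1}\,\rceil$ gives the accelerated bound $O(\sqrt{M_2/M_1}\ln(1/\varepsilon))$.

## 3 Nonsmooth problems

Theorem 2.3 does not require differentiability. We begin with its direct consequences.

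**Theorem 3.1** Let $f$ be convex, $D$ bounded and $m=\infty$.

(1) If $z\mapsto\Delta(x^*+z)$ is positively homogeneous of degree $q\ge1$, then (12) holds with $K=q$. In particular, $K=1$ for every norm.

(2) Assumption 2.2, and hence (12), holds with $K=1$ if

$$g^T(x-x^*)\le(1+\beta)\Delta(x)\qquad(x\in D,\ g\in\partial f(x)). \tag{17}$$

This is the case if $\Delta(x)\ge c_0\|x-x^*\|$ for some $c_0>0$ and $x_0$ is sufficiently close to $x^*$.

**Proof** For the pairs in Assumption 2.2, convexity gives $0\le\Delta(x)-\Delta(x')\le|g^Ts|$. In case (1), Euler's identity gives $a=q\Delta(x)$ and $a'=q\Delta(x')$, which proves (10).

Under (17), we have $a'-a\le\beta a$ and $a-a'\le\beta a+\Delta(x)-\Delta(x')$. Thus (10) holds with $K=1$.

For the last claim, put $z=x-x^*$. A finite convex function satisfies $\Delta(x^*+z)=f'(x^*;z)+o(\|z\|)$. Hence

$$g^Tz\le f(x^*+2z)-f(x^*+z)=\Delta(x)+o(\|z\|).$$

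Together with $\Delta(x)\ge c_0\|z\|$, this gives (17) on every sufficiently small level set. ∎

Across a curved surface of nondifferentiability, $g^T(x-x^*)$ can jump by a large multiple of $\Delta(x)$, and Assumption 2.2 may fail. We then replace $x-x^*$ by a vector field tangent to that surface. The functions in the next theorem are decomposable in the sense of Shapiro [21].

**Theorem 3.2** Let $f$ be strongly convex and $m=\infty$. Suppose that near $x^*$,

$$f(x)=\phi(x)+h(F(x)),$$

where $\phi$ and $F$ are $C^2$, $h:R^r\to R$ is convex and positively homogeneous of degree one, $F(x^*)=0$, and $F'(x^*)$ has rank $r$. If $x_0$ is sufficiently close to $x^*$, then $\Delta_k$ and $\|x_k-x^*\|$ tend to zero R-linearly.

**Proof** Normalize so that $x^*=0$ and $f(0)=0$. Put $J=F'$, and let $M_1$ be the modulus of strong convexity. Below, $C$ denotes constants independent of $k$.

The chain rule gives $\partial f(x)=\nabla\phi(x)+J(x)^T\partial h(F(x))$. Choose $\lambda\in\partial h(0)$ with $\nabla\phi(0)+J(0)^T\lambda=0$. Replacing $\phi$ by $\phi+\lambda^TF$ and $h(u)$ by $h(u)-\lambda^Tu$, we may assume $\nabla\phi(0)=0$. Put $A=\nabla^2\phi(0)$.

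*The vector field.* Near zero, define

$$Q(x)=J^T(JJ^T)^{-1}\big(F(x)-Jx\big),\qquad v(x)=x+Q(x),\qquad \psi(x)=\nabla\phi(x)^Tv(x)-\phi(x),$$

where $J=J(x)$. These functions are $C^1$. The derivative of $F(x)-J(x)x$ is $-F''(x)[x,\cdot]$, so

$$\|Q'(x)\|+\|\nabla\psi(x)\|\le C\|x\|,\qquad \psi(x)=\tfrac12x^TAx+o(\|x\|^2). \tag{18}$$

Since $J(x)v(x)=F(x)$, Euler's identity for $h$ gives

$$g^Tv(x)=f(x)+\psi(x)\qquad\text{for every }g\in\partial f(x). \tag{19}$$

We claim that $\psi\ge-f/2$ near zero. Otherwise there are points $z_i\to0$ with $\psi(z_i)<-f(z_i)/2$ and $z_i/\|z_i\|\to e$. By (18), $e^TAe\le0$ and $f(z_i)=O(\|z_i\|^2)$. Hence $h(F(z_i))=O(\|z_i\|^2)$, and so $h(J(0)e)=0$.

By the implicit function theorem, there is a curve $x(t)=te+o(t)$ with $F(x(t))=tJ(0)e$. For $t>0$ it satisfies $f(x(t))=\frac12t^2e^TAe+o(t^2)$. This contradicts $f(x)\ge M_1\|x\|^2/2$ and proves the claim.

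Take $x_0$ so close to zero that $D$ lies in a ball on which all these statements hold.

*One step.* Put $v_k=v(x_k)$, $b_k=g_k^Tv_k$ and $e_k=Q(x_{k+1})-Q(x_k)$. By (19) and the claim, $b_k\ge\Delta_k/2$. Strong convexity, descent and (7) give

$$\|x_k\|^2,\ \|x_{k+1}\|^2\le\frac{2\Delta_k}{M_1},\qquad \|s_k\|^2\le\frac{2\sigma_k}{M_1}\le C\delta_k\Delta_k .$$

By (18), (19) and $\delta_k\le1$,

$$\|e_k\|+|b_{k+1}-b_k|+\sigma_k\le C\Delta_k\sqrt{\delta_k}.$$

Let $u=v_k+s_k=v_{k+1}-e_k$. Then

$$y_k^Tu=b_{k+1}-b_k+\sigma_k-g_{k+1}^Te_k,$$

and therefore $|\hat y_k^Tu|\le C\sqrt{\delta_k}\,b_k$. Define

$$S_k=1+v_k^TB_kv_k+\sum_{j<k}w_jb_j^2,\qquad \tilde S=1+u^TB_{k+1}u+\sum_{j\le k}w_jb_j^2 .$$

By (8),

$$\tilde S=S_k+2w_k(\hat y_k^Tu)^2\le(1+C\delta_k)S_k .$$

By (9), and because $\Delta_k\le\Delta_0$ and $\Delta_k\le2b_j$ for $j\le k$,

$$e_k^TB_{k+1}e_k\le C\delta_k\Delta_k^2(1+W_{k+1})\le C\delta_k\tilde S .$$

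Since $v_{k+1}=u+e_k$, the Cauchy–Schwarz inequality now yields

$$S_{k+1}\le\Big(\sqrt{\tilde S}+\sqrt{e_k^TB_{k+1}e_k}\Big)^2\le\exp\big(C\sqrt{\delta_k}\big)S_k .$$

*Summation.* Put $\ell_k=\ln(\Delta_0/\Delta_k)$. Then $\sum_{j<k}\delta_j\le\ell_k$, so $\sum_{j<k}\sqrt{\delta_j}\le\sqrt{k\ell_k}$. Also $W_k\le4S_k/\Delta_k^2$. It follows from (9) that

$$\frac{k\ln2}n\le C+2\ell_k+C\sqrt{k\ell_k}\le C+\frac{k\ln2}{2n}+\Big(2+\frac{C^2n}{2\ln2}\Big)\ell_k .$$

Thus $\ell_k$ grows at least linearly in $k$. Strong convexity gives the assertion for the iterates. ∎

For a finite maximum of strongly convex $C^2$ functions whose active pieces at $x^*$ are $f_0,\dots,f_r$, take

$$\phi=f_0,\qquad F=(f_i-f_0)_{i=1}^r,\qquad h(u)=\max\{0,u_1,\dots,u_r\}.$$

The rank condition is then affine independence of the active gradients. The theorem also covers every sum of a strongly convex $C^2$ function and the $\ell_1$ norm, with $F$ selecting the coordinates that vanish at $x^*$. Strict complementarity is not needed in either case.

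Finally, we compare (12) with what any deterministic method can achieve under Assumption 2.2. The proof adapts the coordinate adversary of Nemirovski and Yudin [13] so that (17) holds.

**Theorem 3.3** Let $n,T\ge1$ be integers. Consider a deterministic method that starts at $x_0=0$ and receives the value and one subgradient at each query point. There are a convex piecewise linear function $f$ with bounded level sets, satisfying Assumption 2.2 with $K=1$ and having $\chi\le2$, and a choice of subgradients, such that each of the first $nT$ query points satisfies

$$\Delta(x)\ge(\beta/50)^{T-1}\Delta_0 .$$

**Proof** Put $\eta=\beta/5$, $\theta=1-\eta$, $\rho=\eta/8$ and $r_j=\rho^j$. Given sign vectors $e^{(1)},\dots,e^{(T)}\in\{-1,1\}^n$, define

$$\zeta_0=0,\qquad \zeta_j=\zeta_{j-1}-r_je^{(j)},\qquad b_1=0,\qquad b_{j+1}=b_j+\tfrac12\eta\theta^jr_j,$$

$$f_j(x)=b_j+\theta^j\|x-\zeta_j\|_\infty,\qquad f=\max_{1\le j\le T}f_j .$$

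For $j<T$, the triangle inequality gives

$$\Big|f_{j+1}(x)-f_j(x)-\eta\theta^j\Big(\frac{r_j}2-\|x-\zeta_j\|_\infty\Big)\Big|\le\frac{\eta\theta^jr_j}8. \tag{20}$$

This has two consequences.

(a) If $\|x-\zeta_j\|_\infty\ge r_j$, then by induction $f_l(x)<f_j(x)$ and $\|x-\zeta_l\|_\infty\ge r_l$ for all $l>j$.

(b) If $j<T$ and $f_j$ is active at $x$, then $\|x-\zeta_j\|_\infty\ge3r_j/8$.

Summing geometric series gives $\|\zeta_T-\zeta_j\|_\infty\le\eta r_j/4$ and $0\le b_T-b_j\le\eta\theta^jr_j$. By (b), only $f_T$ is active at $\zeta_T$. Hence $x^*=\zeta_T$ and $f(x^*)=b_T$.

Suppose $f_j$ is active at $x$, with $j<T$. Let $g\in\partial f_j(x)$ and $u=\theta^j\|x-\zeta_j\|_\infty$. Then $g^T(x-\zeta_j)=u$, $\|g\|_1\le\theta^j$, and $\theta^jr_j\le3u$ by (b). Thus

$$g^T(x-x^*)\le(1+\eta)u,\qquad \Delta(x)\ge(1-3\eta)u .$$

Since $1+\eta\le(1+\beta)(1-3\eta)$, inequality (17) holds for this $g$. It is immediate for $j=T$, and it extends to all of $\partial f(x)$ by convex combination. So $K=1$ by Theorem 3.1.

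By (a), $f_1$ is active at zero, whence $(1-3\eta)\theta\rho\le\Delta_0\le\theta\rho$. Also $\Gamma\le\theta$ and $\|x^*\|\le\sqrt n\,\rho/(1-\rho)$. Therefore $\chi\le2$.

It remains to choose the signs. During the $j$th block of $n$ queries, we fix one coordinate of $e^{(j)}$ per query. Given the query $x$, select an unfixed coordinate $i$ that maximizes $|(x-\zeta_{j-1})_i|$. Let $e_i^{(j)}$ be the sign of $(x-\zeta_{j-1})_i$, taking $+1$ at zero.

Then $|(x-\zeta_j)_i|=|(x-\zeta_{j-1})_i|+r_j$, and no unfixed coordinate can give a larger value. Hence $\|x-\zeta_j\|_\infty$ is already determined and is at least $r_j$. By (a), so are $f(x)$ and an active affine piece, whatever signs are chosen later. We return that value and the gradient of that piece.

By (a) again, each of the $nT$ queries satisfies

$$\Delta(x)\ge\theta^T\|x-\zeta_T\|_\infty\ge(\theta\rho)^T\ge(\theta\rho)^{T-1}\Delta_0 .$$

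Finally, $\theta\rho\ge\beta/50$. ∎

## 4 Conclusion

The scalar weight in (2) is enough to obtain linear convergence well beyond uniformly convex smooth problems. With the weight (4), full memory and any Wolfe search, convergence is globally R-linear on coercive analytic convex functions and on all norms. It is locally R-linear on the nonsmooth composite functions of Theorem 3.2. A positive lower bound on the function value quantities $\mu$ and $\nu$ of [1], over all pairs of points, also suffices in place of bounds on the Hessian.

These results do not cover classical BFGS or the weights of [1], and the limited memory theorem uses restarts rather than a sliding window. We do not bound the cost of the line searches, claim superlinear convergence, or report numerical tests. Whether Algorithm 1.1 converges globally on every nonsmooth convex function with bounded level sets remains open.
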